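# Hardness of Robust Training at a Single Corner: Two Neurons Are ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training seeks a network that is correct on a ball around every training point. For a network with two hidden neurons, ordinary training is in NP and optimal attacks are easy to compute, so one might expect robust training to be in NP as well. We show that it is complete for the existential theory of the reals. This holds for two ReLU neurons and for a single MinMax unit, under each of the $\ell_1$, $\ell_2$ and $\ell_\infty$ threat models. We also prove, with no complexity assumption, that some small datasets admit a robust two-neuron network with rational weights, but only with exponentially many bits. Both results come from the geometry behind a known limitation of Lipschitz-based certification: near a corner of the decision boundary, the frontier of the robust points does not run parallel to the facets. We show that the true frontier at one corner can perform arbitrary real arithmetic.

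## 1 Introduction

The standard response to *adversarial examples* (Szegedy et al., 2014) is to train a network to be correct on a neighborhood of each example (Madry et al., 2018). The exact form of this task, *robust empirical risk minimization*, is also a basic subroutine in the theory of robust learning, whose sample complexity is now well understood (Montasser, 2026; Hanneke & Shaeiri, 2026).

Its computational complexity is less clear. For a single halfspace it is tractable (Montasser et al., 2020). For networks of growing size it is $\Sigma_2^P$-hard (Marro & Lombardi, 2023), but there even checking a proposed solution is hard. Between these lie networks of constant size, whose solutions are easy to check. To our knowledge, the only lower bound here is the NP-hardness inherited from ordinary training, and it has been open whether robustness takes the problem out of NP.

We settle this using an observation that Leino (2023) made about certification. The points at distance $\epsilon$ from a piecewise-linear boundary curve around its corners, while the level sets of the network stay flat. Leino concludes that Lipschitz-based certificates miss robust points near corners. We place training points in exactly that region. A network that fits them must then satisfy nonlinear equations, and we can choose which ones.

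Our contributions are as follows: (1) we prove that robust training of two neurons is ∃ℝ-complete, although standard training is in NP, as is Lipschitz-certified training of a MinMax unit; (2) we prove that robust solutions can require exponentially many bits; and (3) we establish both results for $\ell_2$, our main focus, and also for $\ell_1$ and $\ell_\infty$ (Appendix B). Two neurons are the fewest possible, since one ReLU neuron defines a halfspace.

Section 2 states the complexity results and explains the mechanism. Section 3 turns to precision, Section 4 discusses related work, and Section 5 concludes. All proofs are in the appendices.

## 2 Hardness of Robust Training

### 2.1 Three Training Problems

A *two-neuron network* is a function
$$f(x)=\beta+\langle\alpha,\sigma(h_1(x),h_2(x))\rangle ,$$
where $h_1,h_2:\mathbb R^d\to\mathbb R$ are affine, $\alpha\in\mathbb R^2$ and $\beta\in\mathbb R$. The activation $\sigma$ is either ReLU, $(s,t)\mapsto(s^+,t^+)$, or MinMax, $(s,t)\mapsto(\min(s,t),\max(s,t))$ (Anil et al., 2019). The classifier is $F(x)=1$ if $f(x)>0$, and $F(x)=0$ otherwise.

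Fix $p\in\{1,2,\infty\}$. A dataset is a finite set $S\subset\mathbb Q^d\times\{0,1\}$.

**Definition 1 (Robust Fit).** A network is *robust* on $S$ at radius $\epsilon$ if $F(x')=y$ whenever $(x,y)\in S$ and $\|x'-x\|_p\le\epsilon$. It is *strictly* robust if, in addition, $f$ does not vanish on these balls. It is *weakly* robust if $F(x')=y$ whenever $\|x'-x\|_p<\epsilon$.

**Definition 2 (Training Problems).** Given $S$ and a rational $\epsilon>0$, each problem asks whether some two-neuron network with real weights has the stated property.

- *Standard training:* $F(x)=y$ on $S$.
- *Certified training:* on $S$, the quantity $(2y-1)f(x)$ is positive and at least $\epsilon K$, where $K$ is the exact Lipschitz constant of $f$.
- *Robust training:* the network is robust on $S$ at radius $\epsilon$.

The class ∃ℝ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP and is contained in PSPACE (Canny, 1988). It is conjectured to be larger than NP.

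### 2.2 The Complexity of Training Two Neurons

#### 2.2.1 Standard and Certified Training Are in NP

In the first two problems, it suffices to guess which linear piece is responsible for each point. What remains is a convex program.

**Proposition 1.** *Standard training is in NP for both activations, and certified training is in NP for MinMax. Every solvable instance of these problems has a rational solution of polynomial bit length.*

#### 2.2.2 Robust Training Is ∃ℝ-Complete

A point opposite a corner can be far from the boundary and yet close to both hyperplanes that form it. Neither piece is then responsible for the point, and the guess above is not available. Our main theorem shows that this changes the complexity of the problem.

**Theorem 2.** *For each $p\in\{1,2,\infty\}$ and for both activations, robust training is ∃ℝ-complete. Hardness holds for polynomially bounded integer data, and under the promise that either some network is strictly robust or no network is weakly robust.*

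Because of the promise, hardness does not depend on whether the balls are open or closed.

**Corollary 3.** *Unless NP = ∃ℝ, robust training has no polynomial-time many-one reduction to the problems of Proposition 1, or to mixed-integer linear feasibility.*

### 2.3 How a Corner Computes

We describe the idea for $p=2$ and $\epsilon=1$. A two-neuron network sees each input $v$ only through its orthogonal projection $\hat v$ onto a plane, which the learner chooses. Suppose the region labeled 0 is a wedge with its corner at the origin. Then every point labeled 1 must satisfy $\|\hat v\|\ge1$.

A projection onto a plane has trace 2. If the points lie on the coordinate axes at suitable distances, a weighted average of the numbers $\|\hat v\|^2$ therefore equals 1, whichever plane is chosen. All of these points must then project *onto* the circular arc around the corner.

Points along the flat sides of the wedge impose linear relations on the projections. Now let $(a,b)$ and $(a',b')$ lie on the unit circle with $b=\lambda b'$. Then
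$$(a+\lambda a')(a-\lambda a')=1-\lambda^2 .$$
So the arc computes reciprocals, and reciprocals together with addition are ∃ℝ-hard.

The main difficulty is that no ball fits into a corner, so the data cannot pin the corner directly. The learner might pull it back and gain room for every point on the arc. Our construction ensures that doing so uses more of the trace than it saves.

For $\ell_1$ and $\ell_\infty$, the arc becomes a polygonal chain whose slopes are ratios of weights. Its edges compute products.

## 3 The Role of Precision

Corollary 3 rests on a conjecture. The same construction also gives an unconditional contrast with Proposition 1.

### 3.1 An Example That Needs Exponentially Many Bits

Heron's iteration $\zeta\mapsto(\zeta+1/\zeta)/2$, started at 2, comes within $2^{1-2^\ell}$ of 1 after $\ell$ steps. Each step uses one reciprocal, so a corner can run the iteration using $O(\ell)$ training points. We use the remaining error as the tolerance in an equation for the golden ratio. Rational solutions exist because the tolerance is positive, but all of them are long.

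**Theorem 4.** *Fix $p\in\{1,2,\infty\}$ and either activation. For every $\ell$ there is a dataset of $O(\ell)$ points in dimension $O(\ell)$, whose coordinates and radius are integers bounded by $\mathrm{poly}(\ell)$, with the following properties. Some two-neuron network with rational weights is strictly robust on it. Every weakly robust two-neuron network with rational weights has bit length $\Omega(2^\ell)$.*

**Discussion.** Take the uniform distribution on this dataset $S$ and ask for robust error below $1/|S|$. Any learner that writes down a two-neuron network in binary needs exponential time, even if P = NP.

### 3.2 The Scope of the Lower Bounds

Our results concern attaining a prescribed radius exactly. The constructions rely on doubly exponentially small tolerances, and we make no claim about approximating the best radius. The input dimension grows with the instance. The results also do not restrict learners that output a larger model.

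## 4 Related Work

**Geometry of Corners.** The distinction between certified and robust frontiers is due to Leino (2023), whose main example is the MinMax unit studied here. That work concerns the tightness of certificates and the capacity they need, and does not study the complexity of training. Trachtenberg & Rosenfeld (2025) describe the same rounding of corners in strategic classification.

**Complexity of Training.** Separation by two halfspaces is NP-complete (Megiddo, 1988; Blum & Rivest, 1992). Abrahamsen et al. (2021) prove ∃ℝ-completeness of ordinary training for specially built architectures. Bertschinger et al. (2023) prove it for fully connected networks with two outputs. Both use a growing number of neurons. With one hidden layer and one output, guessing activation patterns leaves a convex problem (Arora et al., 2018), and Proposition 1 follows that argument. On the robust side, Diakonikolas et al. (2020) study hardness caused by agnostic noise, and Marro & Lombardi (2023) study networks for which attacks are hard. Theorem 2 needs neither noise nor hard attacks.

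**Real Arithmetic in Geometric Problems.** We reduce from a problem of Abrahamsen et al. (2022). Miltzow & Schmiermann (2021) develop the principle that curved constraints with addition yield ∃ℝ-hardness. Exponential precision was shown for order types by Goodman et al. (1989). We also use the description of planar tight frames by sums of squared complex numbers (Goyal et al., 2001), and the classical idea of an exact penalty.

## 5 Conclusions and Future Directions

One corner is enough to make robust training as hard as solving polynomial systems over the reals, and to force exponentially long weights. For a MinMax unit, Lipschitz-based certification gives up the robust points at that corner, and its training problem stays in NP. It remains open whether Theorem 2 extends to other values of $p$, and whether it has an analogue in fixed input dimension with growing width.

## A Proofs

The MinMax networks are exactly the functions $\pm\max(g_1,g_2)$ with $g_1,g_2$ affine. After absorbing $|\alpha_i|$ into $h_i$, the ReLU networks are exactly the functions $\beta\pm h_1^+\pm h_2^+$. We write $\|\cdot\|_*$ for the dual norm.

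### A.1 Proof of Proposition 1

**Statement.** *Standard training, and certified training for MinMax, are in NP and have short rational solutions.*

*Proof.* For standard training, guess the signs above and the piece that is active at each point. The remaining conditions are linear inequalities, some of them strict. If they are feasible, they have a rational solution of polynomial length.

For certified training, we may assume by symmetry that $f=\max(g_1,g_2)$. Then $K=\max_i\|\nabla g_i\|_*$. Rescale $f$ so that $\min_S(2y-1)f(x)=1$. A solution thus exists exactly when the label-1 points split into two groups such that, for each $i$, some affine $g_i$ satisfies three conditions: $g_i\le-1$ on the label-0 points, $g_i\ge1$ on group $i$, and $\|\nabla g_i\|_*\le1/\epsilon$.

Guess the split. Minimizing $\|\nabla g_i\|_*$ is a linear or convex quadratic program. It has a rational optimum computable in polynomial time (Kozlov et al., 1980). ∎

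### A.2 Three Lemmas

**Lemma 5.** *Let $k=2$ for MinMax and $k=3$ for ReLU. If $\{f>0\}$ is not convex, then $P=\{f\le0\}$ is defined by at most $k$ inequalities $g\le0$. Here each $g$ is affine and nonconstant, and the gradients lie in a common plane.*

*Proof.* The hypothesis excludes concave $f$ and empty $P$. For MinMax, this leaves $f=\max(g_1,g_2)$.

If $f=\beta+h_1^++h_2^+$, then $f=\beta+\max(0,h_1,h_2,h_1+h_2)$. Since $P$ is nonempty, $\beta\le0$, and three inequalities remain.

Finally, let $f=\beta+h_1^+-h_2^+$. If $\beta\le0$, then $\{f>0\}=\{h_1>h_2^+-\beta\}$ is convex. So $\beta>0$, and $P=\{h_2\ge\beta,\ h_2\ge\beta+h_1\}$.

In each case, constant inequalities can be discarded. ∎

Conversely, given affine $g_1,g_2$ and $\theta>0$, we will use the MinMax network $\max(g_1,g_2)$ and the ReLU network
$$(g_1+\theta)^++(g_2-g_1)^+-\theta=\max(-\theta,\ g_1,\ g_2,\ g_2-g_1-\theta).\tag{1}$$

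An *inversion system* has variables $\xi_j,\xi_j'$ for $1\le j\le n$, a finite set $\mathcal L$ of affine forms, and an objective $T$ that is the difference of two of the $\xi_j$. We require that $\mathcal L$ contain the box constraints $\frac12-\xi_j$ and $\xi_j-2$. The coefficients of each form, including the constant, must lie in $\frac12\mathbb Z$ and have absolute sum at most 5.

For $e\ge0$, an *$e$-solution* is a point with $|\xi_j\xi_j'-1|\le e$ for all $j$ and $L(\xi,\xi')\le e$ for all $L\in\mathcal L$.

The problem ETR-INV asks whether a nonempty list $\Phi$ of equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$ has a solution with every variable in $[\frac12,2]$. It is ∃ℝ-complete (Abrahamsen et al., 2022). The *residuals* of these equations are $\xi_a-1$, $\xi_a+\xi_b-\xi_c$ and $\xi_b-\xi_a'$. Let $\nu$ be the minimum over the box of the largest absolute residual, with $\xi_j'=1/\xi_j$. Then $\Phi$ is solvable exactly when $\nu=0$. The all-ones point shows that $\nu\le1$.

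**Lemma 6.** *From $\Phi$ and $\ell\ge1$ one can build an inversion system with $O(|\Phi|+\ell)$ variables and forms such that, for some $\delta\in(0,2^{1-2^\ell}]$:*

*(a) if $\nu=0$, there is a $0$-solution with $T=\delta$;*

*(b) every $e$-solution has $T\le\delta-\nu+300e$.*

*Proof.* Add variables $\xi_*,\zeta_0,\dots,\zeta_\ell$, each with a primed partner, and set $T=\zeta_\ell-\xi_*$. Besides the box constraints, $\mathcal L$ contains $\pm R-(\xi_*-1)$ for each residual $R$, together with
$$\pm(\zeta_0-2),\qquad\pm\big(\zeta_{i+1}-\tfrac12(\zeta_i+\zeta_i')\big)\quad(0\le i<\ell).$$
In a 0-solution, $\zeta_i=1+\delta_i$, where $\delta_0=1$ and $\delta_{i+1}=\delta_i^2/(2+2\delta_i)$. So $\delta=\delta_\ell$ lies in the stated range. Taking $\xi_*=1$ proves (a).

For (b), first let $e>1/100$. The box constraints give $T\le\frac32+2e\le\delta-\nu+300e$.

Now let $e\le1/100$. Then $|\xi_j'-1/\xi_j|\le3e$. Clipping $\xi_j$ to the box changes it by at most $e$, and changes its reciprocal by at most $5e$. Passing to the clipped point with exact reciprocals therefore changes each residual by at most $9e$. Hence $\xi_*-1\ge\nu-10e$.

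The map $\zeta\mapsto(\zeta+1/\zeta)/2$ is $\frac12$-Lipschitz on $[0.9,\infty)$. Since $\frac52e+\frac32e+e=5e$, induction gives
$$|\zeta_i-1-\delta_i|\le5e.\tag{2}$$
So $T\le\delta-\nu+15e$. ∎

The next lemma is the core of the paper. It is proved in Appendix A.5 for $p=2$, and in Appendix B for $p\in\{1,\infty\}$.

**Lemma 7.** *From an inversion system one can compute, in polynomial time, a dataset of $O(n+|\mathcal L|)$ points in dimension $O(n)$. Its coordinates and their common denominator are bounded by $\mathrm{poly}(n)$. At radius 1 it has two properties.*

*(i) If some $0$-solution has $T>0$, then some network is strictly robust.*

*(ii) Every weakly robust network yields an $e$-solution with $T\ge600e$, for some $e\ge0$. If the network has rational weights of total bit length $B$, then each $\xi_j^2$ is a ratio of integers with $O(B+\log n)$ bits.*

Multiplying the data and the radius by the common denominator makes them integers.

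### A.3 Proof of Theorem 2

**Theorem Statement.** *Robust training is ∃ℝ-complete, even with polynomially bounded integer data and under the stated promise.*

*Proof. Membership.* After guessing signs, $f$ is a difference of two maxima, each of at most four affine functions. So each of $f$ and $-f$ has the form $\min_i\max_j l_{ij}$, with constantly many affine $l_{ij}$. By the minimax theorem,
$$\min_{\|x'-x\|_p\le\epsilon}\ \max_j l_{ij}(x')=\max_{l\in\operatorname{conv}\{l_{ij}\}_j}\big(l(x)-\epsilon\|\nabla l\|_*\big).$$
For label 1, this quantity must be positive for $f$ and every $i$. For label 0, it must be nonnegative for $-f$ and every $i$. Both are existential polynomial conditions of polynomial size.

*Hardness.* We use the following consequence of Jeronimo et al. (2013, Theorem 1). Suppose an integer polynomial of degree at most 4 in $r\ge2$ variables has coefficients bounded by $H$ and a positive minimum on $[\frac12,2]^r$. Then that minimum is at least $(16\cdot4^r\max(H,6r))^{-r8^r}$.

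Apply this to the sum of the squared equations of $\Phi$, and note that $|\xi_a\xi_b-1|\le2|\xi_b-1/\xi_a|$ on the box. It follows that $\nu=0$ or $\nu\ge2^{-2^{O(|\Phi|)}}$. Choose $\ell=O(|\Phi|)$ so that $\delta<\nu$ in the second case, and apply Lemmas 6 and 7.

If $\Phi$ is solvable, some network is strictly robust. If it is not, a weakly robust network would give
$$600e\le T\le\delta-\nu+300e<300e,$$
which is impossible for $e\ge0$. ∎

### A.4 Proof of Theorem 4

**Theorem Statement.** *Some datasets with $O(\ell)$ points in dimension $O(\ell)$ admit a strictly robust rational network, while every weakly robust rational network has $\Omega(2^\ell)$ bits.*

*Proof.* Apply Lemmas 6 and 7 to the equations $\xi_1=1$, $\xi_2\xi_3=1$ and $\xi_1+\xi_3=\xi_2$. They are solved with $\xi_2$ equal to the golden ratio, so a strictly robust network exists. Strict robustness is an open condition on the weights, so a rational one exists.

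Now take any weakly robust rational network of length $B$. Its $e$-solution has $600e\le T\le\delta+300e$, so $e\le\delta/300$ and $T\ge0$. By (2), $\xi_*-1\le2\delta$. All three residuals are therefore $O(\delta)$, which gives $\xi_2^2-\xi_2-1=O(\delta)$.

Put $X=\xi_2^2$, a rational number with denominator $D$. The polynomial $X^2-3X+1$ has no rational root, so
$$D^{-2}\le|X^2-3X+1|=|\xi_2^2-\xi_2-1|\cdot|\xi_2^2+\xi_2-1|=O(\delta).$$
Hence $\log D=\Omega(2^\ell)$. Allowing for the rescaling to integers, Lemma 7 gives $\log D=O(B+\ell\log\ell)$. So $B=\Omega(2^\ell)$. ∎

### A.5 Proof of Lemma 7 for the Euclidean Norm

**The dataset.** Add unused variables, with their box constraints, until $4n+4=2m^2$ for an even $m\ge4$. Set
$$c=\frac1{200},\qquad\kappa=10^{-4},\qquad\mu=\frac{2000}{10^6+1},\qquad\lambda=\frac{10^6-1}{10^6+1}.$$
Thus $\lambda^2+\mu^2=1$. Let $\gamma\in(0,\frac12]$ be a small absolute rational constant, fixed at the end.

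In dimension $4n+5$, place one basis vector $v$ on each coordinate axis, with the following names and weights.

| Vectors | Weight $\omega_v$ |
|---|---|
| $u_1,u_2$ | $(200m)^2$ |
| $s_1,s_2$ | $(20m)^2$ |
| $r$ | $4$ |
| $y_j,\bar y_j,z_j,\bar z_j$ for $1\le j\le n$ (the *light* vectors) | $1$ |

The weights sum to $2N$, where $N=(201m)^2$. Give $v$ the length $\sqrt{N/\omega_v}$, which is rational. The *arc vectors* are $s_1$, $s_2$ and the light vectors. Define
$$t_1=-u_2-cu_1,\qquad t_2=-u_1-cu_2,\qquad q=2t_2-u_2,$$
$$X_j=(y_j+\lambda z_j)/\mu,\qquad X_j'=(y_j-\lambda z_j)/\mu .$$
For a form $L=l_0+\sum_j(l_j\xi_j+l_j'\xi_j')$, put
$$V_L=l_0u_1+\sum_j(l_jX_j+l_j'X_j').\tag{3}$$

The *constraint vectors* of side 1 are
$$\pm(y_j+\bar y_j),\qquad\pm(z_j+\bar z_j),\qquad V_L\ \ (L\in\mathcal L),\qquad u_1-r-\gamma V_T .$$
Those of side 2 are
$$\pm\big(y_j+\bar y_j-\lambda(z_j+\bar z_j)\big),\qquad\tfrac12u_2-v\ \ (v\text{ light}).$$

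The data are as follows, for $i=1,2$.

- **Label 1:** every arc vector, and the points $4t_i+u_i$. For ReLU, also $100q$.
- **Label 0:** the points $4t_i-u_i+v$, where $v$ is $0$, $\pm2t_i$, or $\kappa$ times a constraint vector of side $i$. Also the midpoint of $4t_1+u_1$ and $4t_2+u_2$.

Note that $q$ is among the label-0 points.

**Proof of (i).** Take a 0-solution with $T>0$. We define a linear map $A:v\mapsto\hat v$ into $\mathbb R^2$. Set
$$\hat u_1=(1,0),\qquad\hat u_2=(-c,\sqrt{1-c^2}),\qquad\hat r=(1-\gamma T,0).$$
Send $y_j,\bar y_j$ to $(\pm a_j,\sqrt{1-a_j^2})$ and $z_j,\bar z_j$ to $(\pm a_j',\sqrt{1-a_j'^2})$, where
$$a_j=\frac{\mu(\xi_j+\xi_j')}2,\qquad a_j'=\frac{\mu(\xi_j-\xi_j')}{2\lambda}.$$
Both numbers have absolute value below $c$, so these unit vectors lie in the cone spanned by $\hat u_1,\hat u_2$.

We have $a_j^2-\lambda^2a_j'^2=\mu^2$, so $1-a_j^2=\lambda^2(1-a_j'^2)$. Also $\langle\hat u_1,\hat V_L\rangle=L(\xi,\xi')$. Hence every constraint vector $v$ of side $i$ satisfies $\langle\hat u_i,\hat v\rangle\le0$. It also satisfies $\|\hat v\|\le10/\mu<1/\kappa$.

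It remains to choose $\hat s_1,\hat s_2$. Identify the plane with $\mathbb C$, taking the bisector of $\hat u_1,\hat u_2$ as the positive real axis. We arrange that $\sum_v\omega_v\hat v^2=0$. The vectors $u_i$ contribute $-2c(200m)^2=-(20m)^2$ to this sum. The light vectors and $r$ contribute at most $2m^2$ in absolute value. So we need $\hat s_1^2+\hat s_2^2=\chi$ for some $\chi$ with $|\chi-1|\le1/200$. Take the unit vectors with arguments
$$\tfrac12\big(\arg\chi\pm\arccos(|\chi|/2)\big).$$
These arguments are less than $45^\circ$ in absolute value, so both vectors lie in the cone.

The identity $\sum\omega_v\hat v^2=0$ says that $AA^\top=N^{-1}\sum\omega_v\hat v\hat v^\top$ is a multiple of the identity. Its trace is below 2, because $\|\hat r\|<1$ and all other basis images are unit vectors. Hence $\|A\|<1$.

Let $g_i(x)=\langle\hat u_i,Ax\rangle$. Then $g_i(t_i)=0$ and $g_{3-i}(t_i)=-(1-c^2)$. Substitution shows that $g_1,g_2\le-1$ at every label-0 point. Since $\|A\|<1$, both functions are negative on the closed unit balls around these points.

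Similarly, $g_i(4t_i+u_i)=1$, so $g_i$ is positive on the ball around that point. For an arc vector $v$, the function $\langle\hat v,Ax\rangle$ is a nonnegative combination of $g_1,g_2$ and equals 1 at $v$. It is therefore positive on the ball around $v$. So $\max(g_1,g_2)$ is strictly robust on the MinMax dataset.

For ReLU, use (1) with $\theta=20$. Every label-0 point has an image of norm at most 7, so $g_2-g_1\le16$ on its ball. Also $(g_2-g_1)(q)\ge0.9$, so $g_2-g_1\ge88$ on the ball around $100q$. This network is strictly robust.

**Proof of (ii).** Let $f$ be weakly robust. The midpoint in the dataset shows that $\{f>0\}$ is not convex, so Lemma 5 applies. Normalize the inequalities defining $P$ to have unit gradients.

Now let $\hat v$ denote the orthogonal projection of $v$ onto a plane containing these gradients. Projection changes neither the values of the defining functions nor the distance to $P$. At a label-0 point, every defining function is at most $-1$. A label-1 point has distance at least 1 from $P$. Since the projection has trace 2,
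$$\sum_v\omega_v\big(\|\hat v\|^2-1\big)=0.\tag{4}$$

*Step 1: the two sides.* The points $4\hat t_i\pm\hat u_i$ are at least 2 apart, so $\|\hat u_i\|\ge1$. Put $\eta=\max_i\|\hat u_i\|-1$. The other basis vectors have total weight $802m^2$. So (4) gives $2(200m)^2\eta\le802m^2$, and $\eta\le0.011$.

The point $4\hat t_i+\hat u_i-\hat u_i/\|\hat u_i\|$ is not interior to $P$. Some defining function $g_i$ is therefore nonnegative there, and so $g_i(4t_i)\ge-\eta$. Write $w_i=\nabla g_i$. Each label-0 point $4t_i-u_i+v$ gives
$$\langle w_i,v\rangle\le\langle w_i,u_i\rangle-1-g_i(4t_i)\le2\eta.\tag{5}$$
Taking $v=0$ gives $|\langle w_i,u_i\rangle-1|\le\eta$ and $|g_i(4t_i)|\le\eta$. Taking $v=\pm2t_i$ gives $|\langle w_i,t_i\rangle|\le\eta$. Hence $|g_i(0)|\le5\eta$.

The functions $g_1,g_2$ are distinct, since $w_1=w_2$ would give $\langle w_1,t_1\rangle\le-(1-\eta)$.

*Step 2: the corner.* For MinMax, $g_1$ and $g_2$ are the only defining functions. For ReLU, some defining function $g$ has $g(100q)>0$. As $g(q)\le-1$, it has $g(0)<-1$, so it is the third one.

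In both cases, every defining function satisfies $g(0)\le5\eta$ and $g(q)\le-1$. Thus $5\eta q\in P$. Since $\|\hat q\|\le3.01(1+\eta)<3.2$, the origin is within $16\eta$ of $P$. Every arc vector therefore has $\|\hat v\|\ge1-16\eta$, and so $\|\hat v\|^2\ge1-32\eta$.

*Step 3: the trace.* Define
$$E=\eta+\sum_{v\text{ arc}}\omega_v\big(\|\hat v\|^2-1+32\eta\big),$$
a sum of nonnegative terms. Put $\xi_j=\langle w_1,X_j\rangle$ and $\xi_j'=\langle w_1,X_j'\rangle$, and write $T=T(\xi,\xi')=\langle w_1,V_T\rangle$. The last constraint vector of side 1 and (5) give
$$\|\hat r\|^2-1\ge2(\langle w_1,r\rangle-1)\ge-2\gamma T-6\eta/\kappa .$$
Substituting into (4), and using $m\ge4$, we obtain
$$0\ \ge\ 80000m^2\eta+\big(E-\eta-32\cdot802m^2\eta\big)-8\gamma T-24\eta/\kappa\ \ge\ E-8\gamma T.\tag{6}$$

Every arc vector satisfies $-32E\le\|\hat v\|^2-1\le E$. Hence $T\le(4/\mu)(1+E)$. For $\gamma\le\mu/64$, inequality (6) then gives $E\le64\gamma/\mu$. By the choice of $\gamma$, we may therefore assume that $E$ is below any given absolute constant.

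*Step 4: the equations.* The constants in $O(\cdot)$ below are absolute and independent of $\gamma$. Step 1 gives $\|w_2-\hat u_2\|^2\le5\eta$ and $|\langle w_1,u_2\rangle|\le\eta+c(1+\eta)$. So $|\langle w_1,w_2\rangle|\le0.1$ when $E$ is small.

Choose orthonormal coordinates $\hat v=(a(v),b(v))$ in which $w_1=(1,0)$ and the second coordinate of $w_2$ is at least $0.99$. We apply (5) to the remaining constraint vectors.

The vectors $\frac12u_2-v$ give $b(v)\ge\frac13$ for every light $v$. The vectors $\pm(y_j+\bar y_j)$ give $a(\bar y_j)=-a(y_j)+O(E)$. Since $a^2+b^2=1+O(E)$ for light vectors, it follows that $b(\bar y_j)=b(y_j)+O(E)$. The same holds for $z_j$ and $\bar z_j$.

The other constraint vectors of side 2 now give $b(y_j)=\lambda b(z_j)+O(E)$. Squaring yields
$$\mu^2\xi_j\xi_j'=a(y_j)^2-\lambda^2a(z_j)^2=\mu^2+O(E).$$
Finally, $L(\xi,\xi')=\langle w_1,V_L\rangle+O(\eta)\le O(E)$ for every $L\in\mathcal L$.

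So $(\xi,\xi')$ is an $e$-solution with $e=CE$, for an absolute constant $C$. Taking $\gamma\le1/(4800C)$ in (6) gives $T\ge600e$.

For the bit bound, let $w$ be the gradient of $g_1$ before normalization. Then $\xi_j^2=\langle w,X_j\rangle^2/\|w\|^2$. Each entry of $w$ is a signed sum of at most two products of two weights. After clearing denominators, the entries are integers with $O(B)$ bits, which gives the claim. ∎

## B Hardness Under Other Norms

We prove Lemma 7 for $p\in\{1,\infty\}$. The class of networks is invariant under changes of basis, so we may choose the basis in which the unit ball takes its standard form.

### B.1 The Construction

Work in a space with basis
$$u_1,\ u_2,\ r,\ o,\ y_0,\dots,y_n,\ z_1,\dots,z_n,\ X_1',\dots,X_n' .$$
Put $H=2n+2$. For $1\le j\le n$, put
$$X_j=y_j-2ju_1+u_2,\qquad Z_j=z_j+(2j-1)X_j'+u_1 .$$
Define $V_L$ by (3).

**The intended map.** Take a 0-solution and a number $\tau_*\in(0,1]$. Let $\rho_0=1$ and $\rho_j=2j+\xi_j$, so that $\rho_0<\dots<\rho_n$. Define a linear map $(G_1,G_2)$ by
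$$u_1\mapsto(1,0),\quad u_2\mapsto(0,1),\quad r\mapsto(\tau_*,\tau_*),\quad o\mapsto(H,H),$$
$$y_j\mapsto(\rho_j,-1),\quad z_j\mapsto(\xi_j',-\xi_j'),\quad X_j'\mapsto(\xi_j',0).$$
Write $\phi_j=G_1+\rho_jG_2$. Then $V_L\mapsto(L,0)$, $\phi_0(z_j)=0$, and $\phi_j(Z_j)=1-\xi_j\xi_j'=0$.

**The unit ball.** We need points $M_1,M_2,m_0,\dots,m_n$ of the unit ball $\mathbb B$ that do not depend on the solution or on $\tau_*$. The point $M_i$ must maximize $G_i$ on $\mathbb B$, the point $m_j$ must maximize $\phi_j$ on $\mathbb B$, and $m_j+[-1,1]y_j$ must lie in $\mathbb B$.

For $p=\infty$, let $\mathbb B$ be the cube of our basis. Let $M_1$ be the sum of all basis vectors. Let $M_2$ be the same sum with the signs of all $y_i$ and $z_i$ reversed. Give $m_j$ the coefficient $\operatorname{sign}(i-j)$ on $y_i$, the coefficient $-1$ on each $z_i$, and $+1$ elsewhere. These signs agree with those of the respective functionals, as required.

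For $p=1$, put
$$c_j=o+\sum_{i>j}y_i-\sum_{i\le j}y_i\qquad(-1\le j\le n).$$
Replace $o,y_0,\dots,y_n$ by these vectors, and let $\mathbb B$ be the cross-polytope of the new basis. Take $M_1=c_{-1}$, $M_2=c_n$ and $m_j=(c_{j-1}+c_j)/2$. Then $m_j+[-1,1]y_j$ is the edge from $c_j$ to $c_{j-1}$. At its designated point, each functional $\phi$ takes the value $\phi(o)+\sum_i|\phi(y_i)|$. This value bounds $|\phi|$ on every vector of the new basis, so it is the maximum.

**The dataset.** Let $\kappa=1/(8(H+1)^2)$. Choose integers $1/\gamma$, $\Lambda$ and $R$, in this order, each a sufficiently large polynomial in $n$. Put
$$a_1=-Ru_2,\qquad a_2=-Ru_1,\qquad q=-R(u_1+u_2/2).$$

The constraint vectors are as follows.

- **Each side $i$:** $0$, $\pm a_i/2$, $\Lambda r-u_i$, and $\pm b-Hu_i$ for every vector $b$ of the original basis.
- **Side 1 only:** $V_L$ for $L\in\mathcal L$, $\pm(y_0-u_1)$, and $\pm(z_j-X_j')$.
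- **Side 2 only:** $\pm(y_j+u_2)$ for $0\le j\le n$, and $\pm X_j'$.

A *test* is a pair consisting of a vector and an index. The tests are
$$(r\pm\kappa z_j,\ 0),\qquad(r\pm\kappa Z_j,\ j)\qquad(1\le j\le n),\qquad(\gamma V_T-100r,\ 0).$$

The data are as follows.

- **Label 1:** $a_i+r+M_i$ for $i=1,2$, and $v+m_j$ for each test $(v,j)$.
- **Label 0:** $a_i-r+v-M_i$ for each constraint vector $v$ of side $i$. Also the midpoint of $a_1+r+M_1$ and $a_2+r+M_2$.
- **For ReLU only:** $100q$ has label 1. The point $q$ has label 0, as do the points $q+v\pm y_j$ for each test $(v,j)$.

### B.2 Proof of Lemma 7 for These Norms

**Proof of (i).** Take $\tau_*=\min(\gamma T/300,\ 1/\Lambda)>0$. Every constraint vector $v$ of side $i$ has $G_i(v)\le0$. So the maximum of $G_i$ on the corresponding label-0 ball is $G_i(v)-\tau_*<0$. For large $R$, the other function $G_{3-i}$ is negative there too, and both are negative on the remaining label-0 balls.

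The minimum of $G_i$ on the ball around $a_i+r+M_i$ is $\tau_*>0$. For a test $(v,j)$, the minimum of $\phi_j$ on the ball around $v+m_j$ is $\phi_j(v)$. This equals $(1+\rho_j)\tau_*$ or $\gamma T-200\tau_*$, and so is positive. Hence $\max(G_1,G_2)$ is strictly robust on the MinMax dataset.

For ReLU, use (1) with $\theta=5R$. When $R$ is large, $|G_i|\le2R$ on all label-0 balls, and $G_2-G_1\ge49R$ on the ball around $100q$. So this network is strictly robust.

**Proof of (ii).** As before, the midpoint lets us apply Lemma 5. Closed label-0 balls lie in $P$, and closed label-1 balls miss its interior.

*Step 1: the two sides.* The point $a_i+r$ is not interior to $P$, so some defining function has $g_i(a_i+r)\ge0$. Put $w_i=\nabla g_i$ and $\tau_i=\langle w_i,r\rangle$. For each constraint vector $v$ of side $i$, the point $a_i-r+v$ lies in $P$. Therefore
$$\langle w_i,v\rangle\le2\tau_i.\tag{7}$$
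The vectors $0$ and $\pm a_i/2$ give
$$\tau_i\ge0,\qquad|g_i(a_i)|\le\tau_i,\qquad|\langle w_i,a_i\rangle|\le4\tau_i,\qquad|g_i(0)|\le5\tau_i .$$
The other vectors common to both sides give $\langle w_i,u_i\rangle\ge(\Lambda-2)\tau_i$, and $|\langle w_i,b\rangle|\le(H+1)\langle w_i,u_i\rangle$ for every original basis vector $b$. Since $w_i\ne0$, we may rescale $g_i$ so that $\langle w_i,u_i\rangle=1$.

Now $\tau=\tau_1+\tau_2$ is at most $2/(\Lambda-2)$, and $|\langle w_i,u_{3-i}\rangle|\le4\tau$. For large $\Lambda$, the functions $g_1,g_2$ thus define different halfspaces, and $\langle w_i,q\rangle<0$ for both.

For ReLU, some defining function has $g(100q)>0\ge g(q)$, and hence $\langle\nabla g,q\rangle>0$. It is therefore the third one. For each test $(v,j)$ and each $|t|\le1$, convexity of $P$ gives
$$g(v+ty_j)<g(q+v+ty_j)\le0.\tag{8}$$

*Step 2: the linear relations.* Put $\xi_j=\langle w_1,X_j\rangle$ and $\xi_j'=\langle w_1,X_j'\rangle$, and define $\rho_j$ from them as above. By (7), $L(\xi,\xi')\le2\tau$ for all $L\in\mathcal L$.

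Write $\approx$ for equality up to $\mathrm{poly}(n)\,\tau$, where the polynomial is independent of $\gamma,\Lambda,R$. Let $\hat v=(\langle w_1,v\rangle,\langle w_2,v\rangle)$. Then (7) gives
$$\hat y_j\approx(\rho_j,-1),\qquad\hat X_j\approx(\xi_j,0),\qquad\hat X_j'\approx(\xi_j',0),\qquad\langle w_1,z_j\rangle\approx\xi_j' .$$
Write $\hat y_j=(A_j,-B_j)$. For large $\Lambda$, we have $A_j,B_j\in[\frac12,H+1]$ and $A_0,B_0\le2$.

*Step 3: the tests.* The choice of $\kappa$, $\gamma$ and $\Lambda$ ensures that $|g_i(v)|\le\frac14$ for each test $(v,j)$ and $i=1,2$. Put
$$t=\frac{g_2(v)-g_1(v)}{A_j+B_j},$$
so that $|t|\le\frac12$. The point $v+ty_j$ lies in the closed ball around $v+m_j$, so it is not interior to $P$. By (8), one of $g_1,g_2$ must be nonnegative there. The two are equal at this point, and computing their common value gives
$$B_jg_1(v)+A_jg_2(v)\ge0.\tag{9}$$

We have $|g_i(r)|\le6\tau$. So a pair of tests $(r\pm\kappa Z,\ j)$ gives $\langle w_1,Z\rangle+\rho_j\langle w_2,Z\rangle\approx0$. The pair with $z_j$ gives $\langle w_2,z_j\rangle\approx-\xi_j'$. The pair with $Z_j$ then gives
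$$0\approx(2j\xi_j'+1)-(2j+\xi_j)\xi_j'=1-\xi_j\xi_j' .$$

Hence there is a polynomial $C=C(n)\ge1$ such that $(\xi,\xi')$ is a $C\tau$-solution and
$$B_0\langle w_1,V_T\rangle+A_0\langle w_2,V_T\rangle\le T+C\tau .$$
Applying (9) to the last test gives
$$0\le10\tau+\gamma(T+C\tau)-50\tau .$$
With $\gamma\le1/(600C)$, this yields $T\ge600C\tau$. So $e=C\tau$ has the required property.

Finally, if $w$ is the gradient of $g_1$ before rescaling, then $\xi_j=\langle w,X_j\rangle/\langle w,u_1\rangle$. The bit bound follows as in Appendix A.5. ∎
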